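# Learning Few-Switch Schedules in Periodic MDP: The Period Enters the Regret Additively

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known algorithms for a periodic Markov decision process (MDP) with period $N$ have regret of order at least $\sqrt{NT}$ over $T$ steps. We ask whether this is the cost of learning a model that changes at every phase, or of learning a policy that does. We let the rewards and transitions vary arbitrarily within the period, and assume that some optimal policy consists of at most $m$ stationary pieces. The minimax regret is then of order $\sqrt{mT}+N$, up to factors polynomial in $\log T$, the numbers $S$ and $A$ of states and actions, and the bias span $H$ within a phase. No reset or mixing is needed. If every cycle starts from the same state, or if random actions mix quickly, we also determine the leading term up to logarithms: it is $HS\sqrt{mAT}$ for long periods. In particular, when the optimal policy ignores the clock, periodicity raises the leading term of a stationary MDP by a factor $\sqrt{HS}$, however long the period is.

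## I. Introduction

Reinforcement learning (RL) studies how to control an unknown system from the rewards and transitions observed while running it. Many systems, such as buildings, road junctions and inventories, are driven by a daily or yearly cycle. They can be modeled as a periodic MDP (PMDP), whose rewards and transition probabilities repeat with period $N$.

Aniket and Chattopadhyay [1] attach the phase to the state and learn the resulting augmented MDP (AMDP). Their algorithm PUCRLB has regret $\tilde O(D_{aug}S\sqrt{NAT})$, where $D_{aug}$ is the diameter of the AMDP. This approach learns a separate decision rule for each phase. Good controllers are often much simpler: the load on a building changes every minute, while its thermostat program changes a few times a day. We ask whether a simple optimal policy removes the factor $\sqrt N$ when the model itself has no structure across phases.

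The optimal regret for stationary MDPs was determined in a line of work that includes [2]–[4]. Applied to the AMDP, these results retain the term $\sqrt{NT}$. The same term appears for periodic bandits in [5]. A different periodic problem, with adversarial losses and a constraint on the state law at the end of each period, is studied in [6].

Competing with a policy class $\Pi$ is well understood when there is a single state, where EXP4 has regret $O(\sqrt{AT\log|\Pi|})$ [7]. In an MDP, treating policies as arms costs $\sqrt{|\Pi|T}$ [8]. Under changing transitions, the authors of [9] obtain $\sqrt{T\log|\Pi|}$ when all policies mix and the whole model is revealed after each step. With trajectory feedback only, there are lower bounds exponential in the horizon, both for changing transitions [10] and for large state spaces [11], [12]. The closest positive results that we know are the sample complexity bounds of [13], [14] for episodic MDPs, whose leading terms are governed by the policy class. They assume resets and are polynomial in the episode length, which here would be at least $N$.

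Our contributions are as follows.

- In Section III, we propose periodic policy elimination (PPE). It competes with every policy of small bias span in a class $\Pi$, optimal or not. The period enters only an additive term.
- We then propose a dyadic version, D-PPE. When an optimal policy has $m$ pieces, its regret is $\tilde O(HS^{3/2}\sqrt{mAT}+HS^3AN)$.
- In Section IV, we prove the lower bounds $\tilde\Omega(HS\sqrt{mAT})$ and $\Omega(N)$. The second holds even when a stationary policy is optimal.

## II. Problem Formulation

The state space $\mathcal S$ has $S$ elements, the action space $\mathcal A$ has $A$ elements, and the period $N$ is known. Time $t$ has phase $((t-1)\bmod N)+1$, and every object indexed by phase is extended periodically. Action $a$ in state $s$ at time $t$ yields a reward $R_t\in[0,1]$ with mean $r_t(s,a)$ and a next state with law $p_t(\cdot|s,a)$. Their joint law depends on the past only through $s$, $a$ and the phase. We call $z=(t,s,a)$ a *cell*, and write $r(z)=r_t(s,a)$ and $p(z)f=\sum_{s'}p_t(s'|s,a)f(s')$.

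A *policy* is a sequence $\pi=(\pi_1,\dots,\pi_N)$ of decision rules $\pi_n:\mathcal S\to\mathcal A$. It is an *$m$-piece schedule* if $\{1,\dots,N\}$ can be cut into at most $m$ intervals on each of which the rule is constant. The set $\Pi_m$ of these schedules satisfies $|\Pi_m|\le (NA^S)^m$, and $\Pi_1$ consists of the stationary policies.

Let $\operatorname{sp}(f)=\max f-\min f$ and $H\ge1$. A policy $\pi$ is *$H$-regular with gain $\rho$* if there are periodic functions $h_t$ on $\mathcal S$ such that

$$\rho+h_t(s)=r(z)+p(z)h_{t+1}\quad\text{for } z=(t,s,\pi_t(s)),\qquad \operatorname{sp}(h_t)\le H. \tag{1}$$

Only states at the same phase are compared. Hence $H$ can stay bounded as $N$ grows, whereas $D_{aug}\ge N-1$.

Let $\mathcal M(m,H)$ be the set of PMDPs with the following two properties.

1. The optimality equation $\rho^*+h^*_t(s)=\max_a\{r(t,s,a)+p(t,s,a)h^*_{t+1}\}$ has a periodic solution with $\operatorname{sp}(h^*_t)\le H$ for all $t$.
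2. Some $m$-piece schedule is $H$-regular with gain $\rho^*$.

The second property follows from the first whenever an $m$-piece schedule attains the maximum in the optimality equation.

The expected regret against a gain $\rho$ is

$$\Delta(\rho)=T\rho-\mathbb E\sum_{t=1}^T R_t .$$

For $\rho=\rho^*$ this is the static regret of [1]. We assume $T\ge N\ge2$. We write $\sigma$ for a known bound on the number of states that can occur at phase 1, so $\sigma=S$ is always allowed. The notation $\tilde O$ hides absolute constants and powers of $\log(SAT)$.

## III. Algorithms

A *window* $I$ is a stretch of $L\le T$ consecutive steps beginning at a given phase, and a *lap* is one passage through it. Within a window we number the steps $1,\dots,L$. There are thus $SAL$ cells, even if $L>N$. Throughout, $\iota=\log(5SAT^3)$.

### A. Clipped evaluation

A cell seen $n$ times usually receives a bonus of order $1/\sqrt n$, and the sum of these bonuses gives the term $\sqrt{NT}$. For one fixed policy, however, the errors at different steps largely cancel. Algorithm 1 therefore uses a bonus of order $1/n$. Other policies in the class may have value functions of span $L$, so it also applies the span truncation of [15],

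$$\operatorname{clip}(f)(s)=\min\{f(s),\ \min f+2H\}.$$

> **Algorithm 1: Clipped evaluation**
>
> **Input:** some laps of a window, and a policy $\pi$.
>
> 1. For each cell $z=(t,s,a)$, compute the number of visits $n(z)$, the mean reward $\hat r(z)$ and the empirical transition law $\hat p(z)$. If $n(z)=0$, let $\hat r(z)=0$ and let $\hat p(z)$ be the point mass at $s$.
> 2. Set $b(z)=3H\min\{1,\iota/n(z)\}$, with $b(z)=3H$ if $n(z)=0$.
> 3. Set $V_{L+1}=0$. For $t=L,\dots,1$, with $z=(t,s,\pi_t(s))$, set
> $$Q_t(s)=\hat r(z)+b(z)+\hat p(z)V_{t+1},\qquad V_t=\operatorname{clip}(Q_t).$$
> 4. Return the score $\tilde V^\pi=\min_sV_1(s)$.

### B. PPE algorithm

Adaptive sampling can destroy the cancellation of errors. Algorithm 2 therefore works in rounds, and each round uses fresh laps with a fixed sampling distribution. It tries to earn a target $v$ per lap by eliminating policies, in the spirit of [16]. When many policies are eliminated, the survivors may be poorly covered by the data, so the next round is shortened in proportion.

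> **Algorithm 2: Trial**
>
> **Input:** a window, a class $\Pi$, a target $v$ and a limit on the number of laps.
>
> Set $\Pi^1=\Pi$ and $k_1=1$. In round $j=1,2,\dots$:
>
> 1. Play $k_j$ laps, each with an independent uniform draw from $\Pi^j$. As soon as the trial reaches its limit, stop and **pass**.
> 2. Score every $\pi\in\Pi^j$ using only these $k_j$ laps. Set $\Pi^{j+1}=\{\pi\in\Pi^j:\tilde V^\pi\ge v-H\}$.
> 3. If $\Pi^{j+1}$ is empty, stop and **fail**. Otherwise set $k_{j+1}=\lceil 2k_j|\Pi^{j+1}|/|\Pi^j|\rceil$.

Algorithm 3 searches for the right target. It uses the constant

$$B=100H\iota SAL\log_2(4T|\Pi|). \tag{2}$$

> **Algorithm 3: Learner**
>
> **Input:** a window and a class $\Pi$.
>
> Set $U=L$. In stage $i=0,1,\dots$, with $\epsilon_i=9H+2B/2^i$:
>
> 1. Start a new trial with target $v=U-\epsilon_i$ and limit $2^i$.
> 2. If it fails, set $U=v$ and repeat Step 1. If it passes, go to the next stage.

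PPE takes $\Pi$ and $H$ as inputs. Let $\Lambda=\log(2|\Pi|)$, and let $L$ be the smallest multiple of $N$ that is at least $\sqrt{T/(\sigma SA\Lambda)}$. PPE cuts time into laps of length $L$ and keeps one learner for each starting state. Each lap is played by the learner of the state in which it starts. Actions after the last complete lap are arbitrary.

### C. Analysis

We say that random actions *mix in $\tau$ steps* if, from any two states at a common phase, $\tau$ uniformly random actions lead to state laws within total variation $1/2$.

**Theorem 1.** *If $\Pi$ contains an $H$-regular policy with gain $\rho$, then PPE satisfies*

$$\Delta(\rho)\le\tilde O\Big(H\sqrt{\sigma SA\Lambda T}+\sigma HSA\Lambda N\Big).$$

*If random actions mix in a known number $\tau$ of steps, a variant of PPE satisfies this bound with $\sigma=1$ and with $H+\tau$ in place of $H$.*

*Proof.* See Appendix A. ∎

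The comparator need not be optimal, and no span bound is required of the other policies. For $\Pi=\Pi_m$ the bound reads

$$\tilde O\big(HS\sqrt{\sigma mAT}+\sigma HS^2AmN\big). \tag{3}$$

### D. D-PPE algorithm

The additive term in (3) contains a factor $m$. We remove it by learning on different parts of the cycle in parallel, using dyadic intervals as in [17]. A *dyadic window* is a set $\{j2^d+1,\dots,(j+1)2^d\}$ contained in $\{1,\dots,N\}$. A *retiring learner* runs Algorithm 3, except that at the third failure within one stage it sets $U=-\infty$ and stops.

> **Algorithm 4: D-PPE**
>
> **Input:** $m$ and $H$.
>
> Set $\kappa=\lceil N^{-1}\sqrt{mT/(S^3A)}\,\rceil$. If $\kappa>m$, run PPE with $\Pi_m$ and $\sigma=S$.
>
> Otherwise, keep a retiring learner with class $\Pi_\kappa$ for every dyadic window $I$ and state $s$. Call its current bound $U_{I,s}$. In each complete cycle:
>
> 1. Choose a partition $\mathcal P$ of the cycle into dyadic windows that maximizes $\sum_{I\in\mathcal P}(\min_sU_{I,s}-15H)$. If the maximum is $-\infty$, act arbitrarily.
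> 2. On entering $I\in\mathcal P$ in state $s$, let learner $(I,s)$ play one lap.

**Theorem 2.** *On every PMDP in $\mathcal M(m,H)$, D-PPE satisfies*

$$\Delta(\rho^*)\le\tilde O\big(HS^{3/2}\sqrt{mAT}+HS^3AN\big).$$

*Proof.* See Appendix B. ∎

### E. Comparison with learning the AMDP

The sharpest general bound that we know is that of [4]. On a weakly communicating AMDP it gives

$$\tilde O\big(\sqrt{H_{aug}SNAT}+H_{aug}S^2NA\big),$$

where $H_{aug}\le D_{aug}$ is the span of $h^*$ over all states and phases. Even when $H_{aug}$ is as small as $H$, Theorem 2 improves on it once $N\gg HS^2m$ and $T\gg HS^5AN$.

To see the gain, ignore factors in $S$, $A$, $H$ and logarithms. The bound from the AMDP needs $1/\varepsilon^2$ cycles to reach regret $\varepsilon$ per step. D-PPE needs $1/\varepsilon+m/(N\varepsilon^2)$ cycles. For $m=1$ and $T=N^2$, the regret falls from $N^{3/2}$ to $N$.

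## IV. Lower Bounds

In this section $A\ge2$, the horizon $T$ is a multiple of $N$, and $c>0$ is an absolute constant.

**Theorem 3.** *Let $H\ge2$, $S\ge20+4\log_2H$, $N\ge mHS$ and $T\ge2mH^2S^2A$. For every algorithm there is a PMDP in $\mathcal M(m,H)$ with $\sigma=1$ on which*

$$\Delta(\rho^*)\ge \frac{c\,HS\sqrt{mAT}}{\log^{3/2}(HS)}.$$

*In this PMDP, random actions mix in $\tau=O(H+\log S)$ steps.*

*Proof.* See Appendix C. ∎

Thus the leading term of (3) is optimal up to logarithms when $\sigma=1$, and also under the mixing condition with $\tau=\tilde O(H)$. For $m=1$ it equals $HS\sqrt{AT}$, against $\sqrt{HSAT}$ for a stationary MDP [3], [4]. The reason for the difference is that a single decision rule can encode the solutions of about $S$ separate bandit problems, each with about $HSA$ arms. A periodic environment can pose all of them.

**Theorem 4.** *Let $N\ge16$ and $S,H\ge2\log_2N+9$. For every algorithm there is a PMDP in $\mathcal M(1,H)$ with $\sigma=1$ on which $\Delta(\rho^*)\ge N/8$.*

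*Proof.* See Appendix D. ∎

For every $m\le N$, the class $\mathcal M(m,H)$ also contains $m$ independent two-armed bandits, each played at least $T/(2m)$ times. These force regret $c\sqrt{mT}$ by the bandit lower bound of [7]. Together with Theorems 2 and 4, this gives the following.

**Corollary 5.** *Under the conditions of Theorem 4, for every $1\le m\le N$, the minimax regret over $\mathcal M(m,H)$ lies between $c(\sqrt{mT}+N)$ and $\tilde O(HS^3A)\cdot(\sqrt{mT}+N)$.*

## V. Conclusion

The coefficient of $\sqrt T$ in a periodic MDP can be bounded through the number of pieces of the optimal policy, independently of the period up to logarithms. Learning the periodic model adds a cost linear in $N$, which is unavoidable for bounds polynomial in $S$ and $H$.

Some questions remain open. Without a common starting state or mixing, our leading terms differ by a factor $\sqrt S$. We have not determined how the additive term depends on $S$, $A$ and $H$. Finally, the algorithms take $H$ and the policy class as inputs and enumerate that class, so we make no claim of computational efficiency.

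## Appendix A. Proof of Theorem 1

We first bound the error of Algorithm 1, then sum over the rounds of a trial, and finally sum over the trials of a learner.

### A. The baseline of a window

Fix an $H$-regular policy $\pi^\circ$ with gain $\rho$ and bias $h$, and put $g_t=\min_sh_t(s)$. For a window $I$ of length $L$ starting at time $t_0$, define

$$G(I)=L\rho+g_{t_0}-g_{t_0+L}-H .$$

Since $g$ is periodic, any partition $\mathcal P$ of $L'$ consecutive steps, with $L'$ a multiple of $N$, satisfies

$$\sum_{I\in\mathcal P}G(I)=L'\rho-H|\mathcal P|. \tag{4}$$

Number the steps of $I$ from 1, and let $u_t(s)=(L+1-t)\rho+h_t(s)-g_{L+1}-H$. By (1), for $z=(t,s,\pi^\circ_t(s))$,

$$u_t(s)=r(z)+p(z)u_{t+1},\qquad \operatorname{sp}(u_t)\le H,\qquad u_{L+1}\le0,\qquad u_1\ge G(I). \tag{5}$$

Rewards are at most 1, so (5) gives $G(I)\le L$. We say that a class *contains $\pi^\circ$ on $I$* if one of its members agrees with $\pi^\circ$ there.

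Fix a law $\nu$ for the starting state of a lap. It is a point mass everywhere except in the mixing variant. Let $J^\pi$ be the expected total reward of a lap of $\pi$ started from $\nu$.

### B. Error of the clipped evaluation

**Lemma 6.** *Suppose that Algorithm 1 receives $k$ independent laps, each started from $\nu$ and played with a uniform draw from a fixed nonempty class $\Pi'$. With probability at least $1-5SALe^{-\iota}$, both of the following hold:*

*(a) $\tilde V^{\pi^\circ}\ge G(I)-H$;*

*(b) $\dfrac1{|\Pi'|}\displaystyle\sum_{\pi\in\Pi'}(\tilde V^\pi-J^\pi)_+\le2H+\dfrac{48H\iota SAL}{k}$.*

*Proof.* We reveal all laps one step at a time, as in the analysis of plug-in evaluation in [18]. Let $\mathcal F_t$ be generated by the $k$ policies, all observations before step $t$, and the $k$ states at step $t$. The counts at step $t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the outcomes of step $t$ are independent and have their true laws.

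Put $\lambda=\iota/H$. For a deterministic $f$ with $\operatorname{sp}(f)\le2H$ and a cell $z$ at step $t$, define

$$\xi_f(z)=\hat r(z)-r(z)+(\hat p(z)-p(z))f .$$

Always $|\xi_f(z)|\le 1+2H\le 3H$. If $n(z)\ge1$, then given $\mathcal F_t$ it is an average of $n(z)$ independent centered variables, each with range at most $3H$. Hoeffding's lemma bounds its exponential moments at $\pm\lambda$ by $\exp(9\lambda H\iota/(8n(z)))$. Combining the two bounds,

$$\mathbb E\big[e^{\pm\lambda\xi_f(z)}\mid\mathcal F_t\big]\le e^{\lambda b(z)}. \tag{6}$$

We also use the following fact. Let $K_t$ be nonnegative $\mathcal F_{t+1}$-measurable matrices with $\mathbb E[K_t\mathbf 1\mid\mathcal F_t]\le\gamma\mathbf 1$. Conditioning on $\mathcal F_L,\mathcal F_{L-1},\dots$ in turn gives

$$\mathbb E[K_1\cdots K_L\mathbf 1]\le\gamma^L\mathbf 1. \tag{7}$$

Below, exponentials and inequalities of vectors are coordinatewise.

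*Part (a).* Run Algorithm 1 on $\pi^\circ$, and put $D_t=u_t-V_t$ and $d_t=u_t-Q_t$. For $z=(t,s,\pi^\circ_t(s))$, (5) gives

$$d_t(s)=\hat p(z)D_{t+1}-\xi_{u_{t+1}}(z)-b(z).$$

By Jensen's inequality, $e^{\lambda d_t}\le M_te^{\lambda D_{t+1}}$, where

$$M_t(s,s')=e^{-\lambda(\xi_{u_{t+1}}(z)+b(z))}\,\hat p(s'|z).$$

The clipping level is $2H$ and $\operatorname{sp}(u_t)\le H$, so

$$D_t(s)\le\max\{d_t(s),\ \max_{s'}d_t(s')-H\}.$$

Hence $e^{\lambda D_t}\le K_te^{\lambda D_{t+1}}$ with $K_t=(\mathrm{Id}+e^{-\iota}\mathbf 1\mathbf 1^\top)M_t$.

By (6), we may take $\gamma=1+Se^{-\iota}\le1+1/L$ in (7). Since $D_{L+1}\le0$, we obtain $\mathbb E e^{\lambda D_1(s)}\le e$ for each $s$. By Markov's inequality and a union bound, $D_1\le H$ except with probability $Se^{1-\iota}$. As $u_1\ge G(I)$, this proves (a).

*Part (b).* Let $q^\pi(z)$ be the probability that a lap of $\pi$ visits $z$, and let $\mu(z)$ be its average over $\Pi'$. Then $n(z)$ is binomial with parameters $k$ and $\mu(z)$. Define the deterministic bonus

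$$\beta(z)=\min\{3H,\ 24H\iota/(k\mu(z))\},$$

with $\beta(z)=3H$ if $\mu(z)=0$. Let $\mathcal E$ be the event that $b\le\beta$ at every cell.

If $k\mu(z)\le8\iota$, then $b(z)\le\beta(z)$ automatically. Otherwise the Chernoff bound gives $n(z)\ge k\mu(z)/2$ except with probability $e^{-\iota}$, and again $b(z)\le\beta(z)$. Thus $\mathbb P(\mathcal E^c)\le SALe^{-\iota}$.

Fix $\pi\in\Pi'$. Run the clipped recursion in the true model, with bonus $2\beta$:

$$W_{L+1}=0,\qquad w_t(s)=r(z)+2\beta(z)+p(z)W_{t+1},\qquad W_t=\operatorname{clip}(w_t),$$

where $z=(t,s,\pi_t(s))$. The functions $W_t$ are deterministic and have span at most $2H$. Clipping only lowers values, so

$$\nu W_1\le J^\pi+2\sum_zq^\pi(z)\beta(z). \tag{8}$$

Now put $D_t=V_t-W_t$. For each $s$, let $j=s$ if $W_t(s)=w_t(s)$, and let $j$ be a minimizer of $w_t$ otherwise. This choice is deterministic. In both cases, with $z=(t,j,\pi_t(j))$,

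$$D_t(s)\le Q_t(j)-w_t(j)=\hat p(z)D_{t+1}+\xi_{W_{t+1}}(z)+b(z)-2\beta(z).$$

With this same cell $z$, define

$$K_t(s,s')=\mathbb 1\{b(z)\le\beta(z)\}\,e^{\lambda(\xi_{W_{t+1}}(z)+b(z)-2\beta(z))}\,\hat p(s'|z).$$

On $\mathcal E$, Jensen's inequality gives $e^{\lambda D_1}\le K_1\cdots K_L\mathbf 1$. The indicator is $\mathcal F_t$-measurable, so (6) allows $\gamma=1$ in (7). Therefore $X^\pi=\nu D_1$ satisfies $\mathbb E[\mathbb 1_{\mathcal E}e^{\lambda X^\pi}]\le1$.

Write $\operatorname{avg}$ for the average over $\Pi'$. By Markov's inequality, $\mathbb 1_{\mathcal E}\operatorname{avg}e^{\lambda X^\pi}\le e^\iota$ except with probability $e^{-\iota}$. When this and $\mathcal E$ both hold,

$$\exp\big(\lambda\operatorname{avg}(X^\pi)_+\big)\le1+e^\iota\le e^{2\iota},$$

so $\operatorname{avg}(X^\pi)_+\le2H$. By (8) and $\tilde V^\pi\le\nu V_1$,

$$\operatorname{avg}(\tilde V^\pi-J^\pi)_+\le2H+2\sum_z\mu(z)\beta(z)\le2H+48H\iota SAL/k .$$

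The three exceptional probabilities sum to at most $5SALe^{-\iota}$. ∎

Laps of different learners are interleaved, but this does not affect the lemma. When a round begins, its class and its length are fixed. We may then draw all its laps independently in advance, and reveal the next one whenever its learner is called.

At most $T$ rounds begin, and $L\le T$. Hence, with probability at least $1-1/T$, both conclusions of Lemma 6 hold in every completed round. We call this the *good event*.

### C. Summing over rounds

For a lap in round $j$ of a trial, let $\bar J$ be the average of $J^\pi$ over $\Pi^j$. This is the conditional expected reward of that lap.

**Lemma 7.** *On the good event, the first $n$ laps of a trial with target $v\le L$ satisfy*

$$\sum(v-\bar J)\le6Hn+B .$$

*If $\Pi$ contains $\pi^\circ$ on $I$, the trial can fail only if $v>G(I)$.*

*Proof.* If $v\le G(I)$, then by Lemma 6(a) the policy agreeing with $\pi^\circ$ is never eliminated. This proves the second claim.

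The ratio $k_j/|\Pi^j|$ starts at $1/|\Pi|$ and at least doubles in each round. It is at most $T$ in a completed round. Hence at most $\log_2(4T|\Pi|)$ rounds begin.

Round 1 contributes at most $L$. Every $\pi\in\Pi^{j+1}$ has $\tilde V^\pi\ge v-H$, so

$$(v-J^\pi)_+\le H+(\tilde V^\pi-J^\pi)_+ .$$

We also have $(v-J^\pi)_+\le L$. By Lemma 6(b), round $j+1$, or any initial part of it, contributes at most

$$\frac{k_{j+1}}{|\Pi^{j+1}|}\sum_{\pi\in\Pi^{j+1}}(v-J^\pi)_+\le L+\frac{2k_j}{|\Pi^j|}\sum_{\pi\in\Pi^{j}}\big[H+(\tilde V^\pi-J^\pi)_+\big]\le L+6Hk_j+96H\iota SAL .$$

The lengths $k_j$ that occur on the right belong to completed rounds, so they sum to at most $n$. The definition (2) now gives the claim. ∎

### D. Summing over trials

A lap is played in stage $i$ only after $2^i-1$ earlier laps. Thus a learner uses at most $\log_2(2T)$ stages. Stage 0 has no failures, since its trial passes after one lap.

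**Lemma 8.** *Suppose that $\Pi$ contains $\pi^\circ$ on $I$. On the good event, the first $n$ laps of a non-retiring learner satisfy*

$$\sum(G(I)-\bar J)\le15Hn+3B\log_2(2T).$$

*Proof.* Write $G=G(I)$. Initially $U=L\ge G$, and by Lemma 7 every later value of $U$ exceeds $G$. A failed trial with $n'$ laps has $v>G$, so it contributes at most $6Hn'+B$.

Let $x_i=U-G\ge0$ during the passing trial of stage $i$. That trial contributes at most

$$6H2^i+B+2^i(\epsilon_i-x_i)=15H2^i+3B-2^ix_i .$$

Each failure in stage $i+1$ lowers $U$ by $\epsilon_{i+1}\ge B/2^i$. There are therefore at most $2^ix_i/B$ such failures, and their terms $B$ are canceled by the term $-2^ix_i$.

An unfinished trial in stage $i$ has $n'\le2^i$ laps. It contributes at most $6Hn'+B+n'\epsilon_i\le15Hn'+3B$. Each stage has at most one passing or unfinished trial, and summing proves the lemma. ∎

### E. Completing the proof

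If $L>T$, the stated bound exceeds $T$, so assume $L\le T$. By (4), $G(I)=L\rho-H$.

The expected reward of the complete laps is $\mathbb E\sum\bar J$. The remaining steps cost at most $L$, and the complement of the good event costs at most 1. Applying Lemma 8 to each of the at most $\sigma$ learners gives

$$\Delta(\rho)\le\frac{16HT}{L}+3\sigma B\log_2(2T)+L+1=\tilde O\Big(\frac{HT}{L}+\sigma HSA\Lambda L\Big).$$

Let $L_0=\sqrt{T/(\sigma SA\Lambda)}$. Since $L_0\le L\le L_0+N$, the first claim follows.

For the mixing variant, replace $H$ by $H+\tau$ and choose $L$ with $\sigma=1$. Begin each lap with $\tau'=\tau\lceil2\log_2T\rceil$ uniformly random actions, and let a single learner play the remaining window $I'$. If $L\le\tau'$, the bound is trivial, so assume $L>\tau'$.

The total variation contraction coefficient is submultiplicative. Hence, given the past, the state on entering $I'$ has a law within $T^{-2}$ of a fixed law $\nu$. Except with probability $1/T$, the run can be coupled with one in which these states are independent draws from $\nu$. The first $\tau'$ steps have baseline at most $\tau'$, so (4) gives $G(I')\ge L\rho-\tau'-2H$. The calculation above now applies with an extra cost of $\tau'+H=\tilde O(H)$ per lap. ∎

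## Appendix B. Proof of Theorem 2

Let $\pi^\circ\in\Pi_m$ be $H$-regular with gain $\rho^*$, and define $G$ from it as in Appendix A. The good event is defined as before.

### A. The baseline is nearly optimal

**Lemma 9.** *For every window, starting law and policy, $J^\pi\le G(I)+3H$.*

*Proof.* Let $\phi_t=h^*_t-h_t$. Subtracting (1) from the optimality equation gives

$$\phi_t(s)\ge p(t,s,\pi^\circ_t(s))\,\phi_{t+1}.$$

Thus $\min\phi_t\ge\min\phi_{t+1}$, and by periodicity this minimum is constant in $t$. Shift $h^*$ so that it is zero.

Then $h^*_t\ge h_t\ge g_t$. Also $h^*_t$ equals $h_t$ at some state, so $h^*_t\le g_t+2H$. Telescoping the optimality equation over a lap yields

$$J^\pi\le L\rho^*+\max h^*_1-\min h^*_{L+1}\le G(I)+3H. \qquad∎$$

### B. Retiring learners

**Lemma 10.** *On the good event, the first $n$ laps of any retiring learner satisfy*

$$\sum(U-\bar J)\le15Hn+9B\log_2(2T),$$

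*where $U$ is its bound at the start of each lap. If its class contains $\pi^\circ$ on $I$, then $U\ge G(I)$ at all times.*

*Proof.* By Lemma 7, a trial with $n'\le 2^i$ laps in stage $i$ contributes at most $6Hn'+B+n'\epsilon_i\le15Hn'+3B$. A stage has at most three trials. This proves the first claim.

For the second, Lemma 7 shows that $U\ge G(I)$ until the learner retires, so it suffices to exclude retirement. By Lemmas 7 and 9, the passing trial of stage $i$ has target

$$v\le G(I)+9H+B/2^i .$$

Stage $i+1$ therefore begins with

$$U=v+\epsilon_i\le G(I)+18H+3B/2^i\le G(I)+3\epsilon_{i+1}.$$

After two failures in that stage, the next target is at most $G(I)$. By Lemma 7, that trial cannot fail. ∎

### C. Completing the proof

If $\kappa>m$, then $mN<\sqrt{mT/(S^3A)}$. In this case (3) with $\sigma=S$ is $\tilde O(HS^{3/2}\sqrt{mAT})$, as required.

Now let $\kappa\le m$. Cut the cycle into at most $2m/\kappa$ intervals, on each of which $\pi^\circ$ has at most $\kappa$ pieces. Each interval is a disjoint union of at most $2\log_2(2N)$ dyadic windows. We obtain a dyadic partition $\mathcal P^\circ$ with

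$$|\mathcal P^\circ|\le(4m/\kappa)\log_2(2N),$$

and $\Pi_\kappa$ contains $\pi^\circ$ on each of its windows.

On the good event, Lemma 10 and (4) show that the partition $\mathcal P$ chosen in any cycle satisfies

$$\sum_{I\in\mathcal P}\big(\min_sU_{I,s}-15H\big)\ge\sum_{I\in\mathcal P^\circ}(G(I)-15H)=N\rho^*-16H|\mathcal P^\circ| .$$

In particular, no retired learner is called. A learner's bound does not change between the start of a cycle and its lap in that cycle.

Let $B_I$ be the constant (2) for window $I$. Summing the first claim of Lemma 10 over all learners gives

$$\sum\bar J\ge\lfloor T/N\rfloor\big(N\rho^*-16H|\mathcal P^\circ|\big)-9S\log_2(2T)\sum_IB_I .$$

The dyadic windows have total length at most $N\log_2(2N)$, and $\log|\Pi_\kappa|=\tilde O(\kappa S)$. The incomplete cycle costs at most $N$, and the complement of the good event costs at most 1. Hence

$$\Delta(\rho^*)\le\tilde O\Big(\frac{HmT}{\kappa N}+\kappa HS^3AN\Big).$$

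Substituting the value of $\kappa$ proves the theorem. ∎

## Appendix C. Proof of Theorem 3

Both lower bounds use cycles made of *blocks*. Each block pays at most $H$ in total, and its last step sends every state to a state $s_0$. Phases left over at the end of the cycle pay nothing and also lead to $s_0$. The process starts in $s_0$.

In such a PMDP, $\sigma=1$. By backward induction, every policy is $H$-regular and $\operatorname{sp}(h^*_t)\le H$. Since $N$ divides $T$, the regret is the sum over blocks of the expected shortfalls from the optimal block values, and each shortfall is nonnegative.

### A. Construction

Let $F=2^f$ be the largest power of two not exceeding $H$. Let $M=2^d$ be the largest power of two with $M(2d+f+1)\le S$. The hypotheses give $M\ge4$, and maximality gives $M=\Omega(S/\log(HS))$.

Blocks have length $\ell=2F+f+2d$, and each has a label $j\in\{1,\dots,M/2\}$. The first step of a block leads to the timer state $(j,1)$. The rest of the block has three parts.

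*Timer.* This part lets the policy choose its arrival time, a device also used in [20]. There are states $(j,i)$ and $w_i$ for $1\le i\le f$.

- From $(j,i)$, action 1 leads to $(j,i+1)$, and any other action leads to $w_i$.
- At step $\theta$ of the block, $w_i$ leads to $(j,i+1)$ if $\theta-1-i\equiv2^{f-i}\pmod{2^{f-i+1}}$, and to itself otherwise.

The delay accumulated before $(j,i)$ is a multiple of $2^{f-i+1}$, so passing through $w_i$ adds exactly $2^{f-i}$ steps. The actions at the states with label $j$ can therefore select any total delay $\delta\in\{0,\dots,F-1\}$. We identify $(j,f+1)$ with the $j$-th input of the network below.

*Network.* There are levels $0,\dots,2d-1$, each a copy of $\{0,1\}^d$. Level 0 holds the inputs and level $2d-1$ the outputs. On moving from level $i-1$ to level $i$, action 1 keeps the vector, and any other action flips its coordinate $\min\{i,2d-i\}$.

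This is the Beneš network. Its rearrangeability theorem [19] states that every bijection from inputs to outputs is realized by vertex-disjoint paths.

*Payment.* An output $y$ is reached at step $1+f+2d+\delta$. Action $a$ there leads to a state *good* with probability $1/2$, and otherwise to a state *bad*. For one planted triple $(\delta,y,a)$, the probability is $1/2+\eta$ instead. Both states are kept until the block ends, and *good* pays 1 in each of the last $F$ steps.

All other rewards are zero, and unspecified transitions lead to *bad*. The construction uses at most $M(2d+f+1)\le S$ states. Every $\ell$ consecutive steps include a reset to $s_0$, so random actions mix in $\ell=O(H+\log S)$ steps.

Divide the cycle into $m$ consecutive arcs, each containing $R=\lfloor2N/(mM\ell)\rfloor$ blocks of every label. Since $M\ell/2\le HS$ and $N\ge mHS$, we have $R\ge1$.

All blocks with the same arc and label share one planted triple. Choose the planted delays and actions independently and uniformly. Independently in each arc, choose the planted outputs as a uniform injection from labels to outputs.

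Within an arc, one decision rule plays all the planted triples. Indeed, different labels use different timer states $(j,i)$, vertex-disjoint paths and different outputs. Thus an $m$-piece schedule has gain $\rho^*$, and the PMDP belongs to $\mathcal M(m,H)$.

### B. Bounding the regret

Fix an arc and a label, and condition on all other planted triples. The remaining triple is uniform on a set of size $K=FA(M/2+1)\ge12$.

This arc and label occur in $n=RT/N$ blocks. We have $n\ge T/(mM\ell)\ge T/(2mHS)\ge K$. Set $\eta=\frac14\sqrt{K/n}\le\frac14$.

Let $n_x$ count the plays of triple $x$ in these blocks. Let $\mathbb E_x$ refer to the PMDP with $x$ planted, and $\mathbb E_0$ to the one with nothing planted for this arc and label. By the chain rule, the divergence from the second law to the first is

$$\mathbb E_0[n_x]\,\mathrm{kl}(\tfrac12,\tfrac12+\eta)\le4\eta^2\,\mathbb E_0[n_x].$$

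Pinsker's and Jensen's inequalities, together with $\sum_xn_x\le n$, give

$$\frac1K\sum_x\mathbb E_x[n_x]\le\frac nK+n\eta\sqrt{\frac{2n}K}\le\frac{2n}3 .$$

Each play of an unplanted triple loses $F\eta$ in expectation. This arc and label therefore contribute at least $F\eta n/3=F\sqrt{Kn}/12$. Summing over the $mM/2$ arcs and labels, the regret averaged over the planted triples is at least

$$\frac{mMF}{24}\sqrt{Kn}\ge\frac{MF}{24}\sqrt{\frac{mATF}{2\ell}} .$$

Finally, $F\ge H/2$, $M=\Omega(S/\log(HS))$ and $\ell/F=O(\log(HS))$. Some choice of planted triples therefore satisfies the stated bound. ∎

## Appendix D. Proof of Theorem 4

We use a combination lock with hidden labels, as in [10], [21]. Let $d=\lceil\log_2(4N)\rceil$. The states are $s_0$, *good*, *bad*, and $(i,x)$ for $1\le i\le d$ and $x\in\{0,1\}$. The hypotheses give $2d+3\le S$, $d\le H$ and $2d+1\le N$.

The cycle contains $R=\lfloor N/(2d+1)\rfloor$ blocks of length $2d+1$. Draw a secret $u\in\{1,2\}^d$ uniformly, common to all blocks. For each block of the cycle, draw independent uniform bits $\omega_1,\dots,\omega_d$. Within that block:

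- The first step leads to $(1,\omega_1)$.
- For $i<d$, action $u_i$ in state $(i,\omega_i)$ leads to $(i+1,\omega_{i+1})$. Every other state and action at level $i$ leads to $(i+1,1-\omega_{i+1})$.
- At level $d$, action $u_d$ in state $(d,\omega_d)$ leads to *good*. Everything else leads to *bad*.
- These two states are kept for the last $d$ steps, in each of which *good* pays 1. All other rewards are zero.

The stationary policy that plays $u_i$ at level $i$ earns the maximum $d$ in every block. Hence the PMDP belongs to $\mathcal M(1,H)$.

During the first cycle, every observed bit is either a fresh $\omega_i$ or its complement. It is therefore uniform, given $u$ and the past. Until the algorithm first reaches *good*, its run can thus be coupled with one in which it sees independent uniform bits and reaches *bad* in every block.

The $R$ action strings of the latter run are independent of $u$. The probability that any of them equals $u$ is at most $R2^{-d}\le1/4$. So the expected regret in the first cycle is at least $\frac34Rd\ge N/8$. Later cycles contribute nonnegative regret, and some choice of $u$ and of the bits attains the bound. ∎
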